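# What optimal correlation subgraphs find in Gaussian noise on regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for areal data use a graph to specify which regions are correlated. Lee, Meeks and Pettersson estimate this graph by deleting edges so as to maximise a score, and Enright, Lee, Meeks, Pettersson and Sylvester proved that the maximisation is NP-hard. We ask what the maximiser looks like when there is no correlation to find. We answer this for independent standard normal data on an arbitrary $d$-regular graph, as $d\to\infty$.

With high probability, every optimal subgraph agrees, up to a vanishing proportion of its edges, with a threshold rule that keeps an edge when the values at its ends are close. The shape of the threshold solves a variational problem that does not depend on the graph. The average degree has order $d^{3/5}(\ln d)^{-1/5}$ in probability. The penalty term of the score is asymptotically $5/4$ times its smallest possible value, and four fifths of it comes from a $d^{-1+o(1)}$ proportion of extreme vertices. We express the optimal score per vertex in terms of this smallest penalty, with an error tending to zero in probability.

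## 1 Introduction

Conditional autoregressive models describe data on a set of regions by means of a graph, in which each value is predicted from the average over its neighbours. The graph is usually fixed by geography. Lee, Meeks and Pettersson [10] instead choose a spanning subgraph that maximises a score derived from the pseudo-likelihood. The score rewards large degrees and penalises differences between a value and its neighbourhood average.

Enright, Lee, Meeks, Pettersson and Sylvester [6] call this problem *Correlation Subgraph Optimisation*. They prove that it is NP-hard on planar graphs and give parameterised algorithms to list its solutions. They also show that it is not local: one value can change the optimal choice in a different component [6, Example 2.1].

To interpret the output of an estimator, one needs to know what it returns on noise. Simulations in the preprint version of [10] found that the estimated graph could give worse inference than the geographical one when only one time period was observed. We know of no theorem describing the optimal subgraph for random data.

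The closest related work concerns convex problems with real edge weights. Daitch, Kelner and Spielman [4] fit a graph by minimising squared Laplacian residuals, and Cheng, Cheong, Lee and Ren [3] study their problem for one-dimensional data. Kalofolias [9] combines a sum of logarithms of degrees with a penalty that is linear in the edge weights. In our problem each edge is either kept or deleted, and the density of the solution has to be determined.

### 1.1 Our contribution

We take independent standard normal values on a $d$-regular graph with $n$ vertices, and let $d\to\infty$. Nothing else is assumed about the graph or about $n$. Examples include toroidal lattices in which all regions within a growing radius are adjacent, and complete graphs. Planar graphs have bounded average degree and are not covered.

Theorem 3.1 determines the asymptotic score, penalty and edge set of every optimal or nearly optimal subgraph. All three depend on one random quantity, the smallest achievable penalty. This quantity is asymptotically determined by the edges at a few extreme vertices, yet it sets the density of the whole solution. In this regime, therefore, the non-locality found in [6] is typical.

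We draw three consequences in the same setting.

- The optimal subgraph shows almost perfect spatial correlation, as measured by Geary's ratio.
- If the data come from the intrinsic autoregressive model on a complete graph, then almost every true edge is deleted.
- A randomised polynomial-time algorithm obtains asymptotically all of the possible improvement in score over the input graph.

Our expansion of a residual into a bias and a fluctuation is familiar from the study of graph Laplacians [12]. The passage to a continuum problem is in the style of $\Gamma$-convergence on point clouds [7]. The main additional task is to cancel the fluctuations, which would otherwise dominate the penalty. For this we combine a local redistribution with Beck–Fiala rounding [1].

### 1.2 Paper outline

Section 2 contains definitions and an informal explanation of the exponents. Section 3 states the main theorem and studies the quantities in it. We construct subgraphs of high score in Section 4 and prove a matching upper bound in Section 5. Section 6 derives the consequences, and Section 7 lists open questions.

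## 2 Background

In this section we fix the random model and collect the tools that we use.

### 2.1 Notation and definitions

Throughout, $G=(V,E)$ is a $d$-regular graph on $n$ vertices, and limits are taken along an arbitrary sequence of such graphs with $d\to\infty$. The *weights* $f_v$, $v\in V$, are independent standard normal variables. We write $\rho$ for their density and $Z$ for a further independent standard normal variable. An edge $e=uv$ has *length* $|e|=|f_u-f_v|$ and *midpoint* $\operatorname{mid}(e)=(f_u+f_v)/2$.

We write $X=o_p(Y)$ if $X/Y\to0$ in probability, and $X=O_p(Y)$ if $X/Y$ is bounded in probability. We write $X=\Theta_p(Y)$ if both $X=O_p(Y)$ and $Y=O_p(X)$. Immaterial integer roundings are omitted. Put
$$\ell=\ln d,\qquad h=d^{-2/5}\ell^{-1/5},\qquad \Lambda=ndh^5=\frac{n}{d\ell}.$$

We use the Chernoff, Bernstein and Efron–Stein inequalities [2]. We also use the following three results.

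- **Beck–Fiala rounding** [1]. If every column of a real matrix $A$ has $\ell_1$-norm at most $t$, and $\lambda\in[0,1]^m$, then one can find in polynomial time a vector $z\in\{0,1\}^m$ with $\|A(z-\lambda)\|_\infty\le t$.
- **Riesz's criterion** [11, §36]. If the sums $\sum_i(\phi(t_i)-\phi(t_{i-1}))^2/(t_i-t_{i-1})$ are bounded over all partitions of a compact interval, then $\phi$ is absolutely continuous and their supremum is $\int\phi'^2$.
- **Semicontinuity of entropy** [5, Lemma 1.4.3]. Relative entropy is jointly lower semicontinuous under weak convergence of probability measures.

### 2.2 The optimisation problem

As in [6], a spanning subgraph $H$ of $G$ is *valid* if it has no isolated vertex. Write $N_H(v)$ and $d_H(v)$ for the neighbourhood and degree of $v$ in $H$. Define the *residual* of $v$ and the *penalty* of a set $U\subseteq V$ by
$$r_H(v)=\sum_{u\in N_H(v)}(f_v-f_u),\qquad P_U(H)=\sum_{v\in U}\frac{r_H(v)^2}{d_H(v)},$$
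and put $P=P_V$. In this notation, and allowing real weights, the problem is as follows.

> **Correlation Subgraph Optimisation**
>
> *Input:* A graph $G$ on $n$ vertices, with weights $f$.
>
> *Task:* Maximise $\operatorname{score}(H)=\sum_v\ln d_H(v)-n\ln P(H)$ over valid subgraphs $H$.

Almost surely the weights are distinct, and then $P(H)>0$ for every valid $H$. Let $P_{\min}$ be the minimum of $P(H)$ over valid $H$.

Define $a>0$ by $d\rho(a)=\ell^6$, so that $a\sim\sqrt{2\ell}$. The set of *extreme* vertices is $S=\{v:|f_v|>a\}$, and $\mathbb E|S|=O(n\ell^6/d)$. Let $Q$ be the minimum of $P_S(H)$ over valid $H$.

By Cauchy–Schwarz,
$$\frac{r_H(v)^2}{d_H(v)}\le\sum_{u\in N_H(v)}(f_u-f_v)^2. \tag{1}$$

Call a random set of vertices *rare* if each vertex belongs to it with probability $d^{-\omega(1)}$, uniformly over the vertices. The set of neighbours of a rare set is also rare. The variable $\Xi_v=\sum_{u\in N_G(v)}(1+(f_u-f_v)^2)$ has second moment $O(d^2)$, so its sum over a rare set has expectation $nd^{-\omega(1)}$. It bounds both $|r_H(v)|$ and the penalty of $v$, and $d\,\Xi_v$ bounds $r_H(v)^2$. Hence a rare set contributes $o_p(nd^{-2})$ to sums of any of these quantities, simultaneously for all $H$. We discard such contributions without further comment.

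### 2.3 Why thresholding is not enough

For a function $t:\mathbb R\to[0,\infty)$, the *band graph* $B(t)$ consists of the edges $e\in E$ with $|e|\le t(\operatorname{mid}(e))$. The following informal calculation is only a guide to the proof.

In a band of small constant width $t$, a typical degree has order $dt$. The residual has a bias of order $dt^3$, caused by the slope of $\rho$, and a fluctuation of order $(dt^3)^{1/2}$. These give total penalties of order $ndt^5$ and $nt^2$ respectively. The extreme vertices force a penalty of order $\Lambda$ in every valid subgraph, so the bias costs little until $t$ reaches $h$.

At that width, however, the fluctuations cost $nh^2$, which exceeds $\Lambda$ by a factor $d^{1/5+o(1)}$. We will remove this cost by adding a small number of carefully chosen edges.

## 3 Optimal subgraphs for independent weights

In this section we state the main theorem and prove two preliminary lemmas. The function $w_*$ and the constants $\kappa$ and $c_*>0$ are defined in Lemma 3.2, and do not depend on $G$.

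**Theorem 3.1.** *Let $G$ be $d$-regular on $n$ vertices, with independent standard normal weights, and let $d\to\infty$. Then $P_{\min}=\Theta_p(n/(d\ln d))$. Writing*
$$h_*=\left(\frac{P_{\min}}{4nd}\right)^{1/5},$$
*we have*
$$\frac1n\max_H\operatorname{score}(H)=-\ln n-4\ln h_*+\kappa-\ln5+o_p(1).$$
*Moreover, let $H$ be any valid subgraph, chosen depending on the weights, whose score is within $o_p(n)$ of the maximum. Then:*

1. *$P(H)=(5/4+o_p(1))P_{\min}$ and $P_S(H)=(1+o_p(1))P_{\min}$;*
2. *$|E(H)|=(c_*+o_p(1))ndh_*=\Theta_p\big(nd^{3/5}(\ln d)^{-1/5}\big)$;*
3. *$H$ and $B(h_*w_*)$ differ in $o_p(|E(H)|)$ edges.*

### 3.1 The variational problem

Let $\mathcal H$ be the space of locally absolutely continuous functions $y$ on $\mathbb R$ that vanish at $\pm\infty$ and satisfy
$$\|y\|_{\mathcal H}^2:=\frac2{25}\int\rho^{-4/3}y'^2<\infty.$$
A *profile* is a function $w\ge0$ such that $y=\rho^{5/3}w^{5/2}$ belongs to $\mathcal H$. Define
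$$\mathcal D(w)=\int\rho\ln(2\rho w),\qquad \mathcal P(w)=\|y\|_{\mathcal H}^2=\int_{\{w>0\}}\frac{((\rho^2w^3)')^2}{18\rho^2w}.$$
For $q>0$ put $\mathcal F_q(w)=\mathcal D(w)-\ln(q+\mathcal P(w))$. A profile is *simple* if it is smooth, positive, and constant outside a bounded interval.

**Lemma 3.2.** *There is a unique profile $w_*$ maximising $\mathcal D$ subject to $\mathcal P\le1$. It is continuous, $\mathcal P(w_*)=1$, and both $\kappa=\mathcal D(w_*)$ and $c_*=\int\rho^2w_*>0$ are finite.*

*For each $q>0$, the unique maximiser of $\mathcal F_q$ is $w_q=(q/4)^{1/5}w_*$, and the maximum is*
$$\Phi(q)=\kappa-\ln5-\tfrac45\ln(q/4).$$
*There is a countable set $\mathcal W$ of simple profiles such that $\sup_{w\in\mathcal W}\mathcal F_q(w)=\Phi(q)$ for every $q>0$.*

*Proof.* By Cauchy–Schwarz,
$$|y(x)|=O(\|y\|_{\mathcal H})\Big(\int_{|x|}^\infty\rho^{4/3}\Big)^{1/2}.$$
Thus $\mathcal H$ is a Hilbert space, its unit ball is uniformly bounded, and weak convergence implies pointwise convergence.

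Up to an additive constant, $\mathcal D(w)=\frac25\int\rho\ln y$. This is finite when $w$ is a positive constant. Weak compactness and Fatou's lemma give a maximiser $y_*$ among the non-negative functions in the unit ball. It is unique by strict concavity, and has norm one by scaling. Also $\rho^2w_*=\rho^{4/3}y_*^{2/5}$ is integrable.

Since $\mathcal D(tw)=\mathcal D(w)+\ln t$ and $\mathcal P(tw)=t^5\mathcal P(w)$, the unique best profile with $\mathcal P=t^5$ is $tw_*$. The function $\ln t-\ln(q+t^5)$ has its unique maximum at $t^5=q/4$. This gives $w_q$ and $\Phi(q)$.

Finally, mollifying the functions $(y_*-\delta)_+$ gives non-negative, smooth, compactly supported functions $z_j\to y_*$ in $\mathcal H$. For $\delta>0$, the function $z_j+\delta\rho^{5/3}$ corresponds to a simple profile. By dominated convergence,
$$\int\rho\ln(z_j+\delta\rho^{5/3})\longrightarrow\int\rho\ln(y_*+\delta\rho^{5/3})\ge\int\rho\ln y_*,$$
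while its norm tends to $1+O(\delta)$. Let $\mathcal W$ consist of the positive rational multiples of these profiles, for rational $\delta$. ∎

### 3.2 The minimum penalty

**Lemma 3.3.** *Both $Q$ and $P_{\min}$ are $\Theta_p(\Lambda)$. The subgraph formed by the shortest edge at each vertex has penalty $O_p(\Lambda)$.*

*Proof.* Clearly $Q\le P_{\min}$. Define $\beta>0$ by $d\rho(\beta)=\beta$. Then $\beta>a$ and $\beta^2\sim2\ell$, while $\Pr(Z>\beta)\sim1/d$ and $\Pr(Z>\beta-1/\beta)\sim e/d$.

For the upper bound, let $g(x)$ be the distance from $x$ to the nearest of $d$ independent standard normal variables. For $0\le x\le\beta$ and $0\le t\le1$ we have $\Pr(g(x)>t)\le e^{-d\rho(x)t/2}$. Also
$$\Pr(g(x)>1)\le e^{-d\rho(\beta-1/2)/2}=d^{-\omega(1)},\qquad \mathbb Eg(x)^4=O(\ell^2).$$
Hence $\mathbb Eg(x)^2=O((d\rho(x))^{-2})$. For $x>\beta$ we use $g(x)\le x-\beta+g(\beta)$. The expected squared length of the shortest edge at a vertex is therefore
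$$O\left(\int_0^\beta\frac{\mathrm dx}{d^2\rho(x)}+\int_\beta^\infty\big((x-\beta)^2+\beta^{-2}\big)\rho(x)\,\mathrm dx\right)=O\left(\frac1{d\beta^2}\right).$$
The upper bound follows from (1) and Markov's inequality.

For the lower bound, note that a vertex whose weight exceeds those of all its neighbours by at least $t$ has penalty at least $t^2$ in every valid subgraph. By passing to subsequences, we may assume that $n/d$ is bounded or tends to infinity.

In the first case, the vertex of largest weight lies in $S$ with probability tending to one. The gap between the two largest weights, multiplied by $\sqrt{2\ln n}$, converges in distribution to a standard exponential variable. As $\Lambda=O(1/\ell)$, this gives $\Lambda=O_p(Q)$.

In the second case, let $X$ count the vertices of weight above $\beta$ whose neighbours all have weight at most $\beta-1/\beta$. Then $\mathbb EX\sim e^{-e}n/d$. Resampling $f_u$ changes $X$ only if the old or new value exceeds $\beta-1/\beta$. The change is at most one plus the number of neighbours of $u$ with weight above $\beta$. This number is independent of the two values and has bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}X=O(n/d)$. Thus $X=\Theta_p(n/d)$, and $Q\ge X/\beta^2$ completes the proof. ∎

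## 4 Constructing subgraphs of high score

In this section we show that any simple profile can be realised while keeping the penalty at the extreme vertices small. Put
$$D(H)=\frac1n\sum_v\ln\frac{d_H(v)}{dh}.$$

**Proposition 4.1.** *Let $w$ be a fixed simple profile. Let $H_0$ be a valid subgraph, depending arbitrarily on the weights, with $P_S(H_0)=O_p(\Lambda)$. There is a random valid subgraph $H$ with*
$$D(H)\ge\mathcal D(w)-o_p(1),\qquad P(H)\le P_S(H_0)+(\mathcal P(w)+o_p(1))\Lambda.$$

### 4.1 The tails

The edges of $H_0$ at $S$ create residuals at their other endpoints. We first pass these residuals inwards to the *core* $C=\{v:|f_v|\le1\}$, where large degrees will absorb them. Put $M=V\setminus(S\cup C)$.

**Lemma 4.2.** *For $H_0$ as in Proposition 4.1, there is a random spanning subgraph $T$ with no isolated vertex outside $C$, such that $d_T(v)\le\ell^{13}$ outside a rare set and*
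$$P_S(T)\le P_S(H_0)+o_p(\Lambda),\qquad \sum_{v\in M}r_T(v)^2=o_p(\Lambda),\qquad \sum_{v\in C}r_T(v)^2=O_p(nd^{-0.49}).$$

*Proof.* We describe the operations at vertices of positive weight. Those at vertices of negative weight are their mirror images.

For $v\in M$ put $\varepsilon_v=\ell^2/(d\rho(f_v))$, so that $1/d\le\varepsilon_v\le\ell^{-4}$. Let $i_v$ be the largest integer with $2^{i_v+1}\varepsilon_v\le f_v+1$. The *windows* of $v$ are
$$W_i(v)=\{u\in N_G(v):2^i\varepsilon_v<f_v-f_u\le2^{i+1}\varepsilon_v\},\qquad 0\le i\le i_v.$$
Since $\rho\ge\rho(f_v)$ on $[-1,f_v]$, the expected size of $W_i(v)$ given $f_v$ is at least $2^i\ell^2$.

Call a vertex $v$ *typical* if the following conditions hold.

- (a) The weights of $v$ and its neighbours lie in $[-\ell,\ell]$.
- (b) At most $\ell^7$ neighbours $u$ have $|f_u|>a-1/a$.
- (c) Each of $[-1,0]$ and $[0,1]$ contains the weights of at least $d/4$ neighbours.
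- (d) Every subinterval of $[-0.6a,0.6a]$ of length $d^{-1/2}$ contains the weights of at least $d^{0.1}$ neighbours.
- (e) If $v\in M$, then $|W_i(v)|\ge2^{i-1}\ell^2$ for all $0\le i\le i_v$.

By Chernoff bounds and the normal tail bound, the atypical vertices form a rare set. For (d), use $\rho(0.6a)=d^{-0.36+o(1)}$ and a grid of intervals of half the length.

*Step 1: adjusting the edges at $S$.* Start with the edges of $H_0$ that meet $S$. Call an edge *outer* if exactly one endpoint is in $S$. Changing the outer edges at $u\in S$ affects no other term of $P_S$. Treat each typical $u$ with $f_u>a$ as follows, writing $k$ for its current degree.

If $k>\ell^{12}$ or $f_u>1.1a$, replace all its outer edges by a single edge to $C$. By (1), its new penalty is at most $5\ell^9$. When $k>\ell^{12}$ this is a decrease: the old residual was at least $(k-\ell^7)/a-2\ell^8\ge k/(2a)$, so the old penalty was at least $k/(4a^2)>5\ell^9$. The expected number of vertices with $|f_u|>1.1a$ is $nd^{-1.21+o(1)}$, so these cost $o_p(\Lambda)$ in total.

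Otherwise, consider each outer edge $uv$ with $f_v<-1$. Its midpoint lies in $[0,0.55a]$. Replace it by two edges from $u$ to vertices whose weights are within $d^{-1/2}$ of this midpoint. By (d), all replacement edges can be chosen distinct and previously unused. The degree of $u$ does not decrease. Its residual, which was at most $2\ell^{13}$ in absolute value, changes by at most $2\ell^{12}d^{-1/2}$. The total increase in $P_S$ is at most $|S|d^{-1/2+o(1)}=o_p(\Lambda)$.

Every typical vertex of $S$ now has degree at most $2\ell^{12}$, and has no edge to a vertex of $M$ whose weight has the opposite sign.

*Step 2: choosing candidate edges.* Independently, each typical $v\in M$ with $f_v>1$ picks two vertices uniformly from each of its windows. It then picks $\ell^9$ further neighbours uniformly from those remaining with weight in $[-1,0]$. The edges to the picked vertices are its *candidates*.

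We claim that, outside a rare set, each vertex $u$ is picked from a window at most $\ell^3$ times, and is picked at most $\ell^{10}$ times in all. Given the weights, the probability that a neighbour $v$ picks $u$ from a window is at most
$$p_{vu}=\frac{8}{d\rho(f_v)|f_u-f_v|}\,\mathbf 1\{v\in M,\ \varepsilon_v<|f_u-f_v|\le2a\}\le\frac8{\ell^2}.$$
Given $f_u$, the variables $p_{vu}$ are independent and have mean $O(\ell/d)$. A Chernoff bound shows that their sum is at most $\ell^2$ outside a rare set. A second Chernoff bound, conditional on the weights, gives the first claim. Each neighbour makes $u$ one of its further picks with probability at most $5\ell^9/d$, which gives the second.

*Step 3: passing residuals inwards.* Process the typical vertices of $M$ in decreasing order of $|f_v|$. At a vertex $v$ with $f_v>1$, consider its candidates in decreasing order of length. Add a candidate whenever the resulting residual of $v$ is non-positive. If $v$ is still isolated at the end, add one candidate to $W_0(v)$. Finally, give an arbitrary edge to each isolated atypical vertex of $M$. The resulting graph is $T$. The degree bound follows from (b) and Steps 1 and 2.

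Suppose that $v\in M$ has positive weight, that $v$ and all its neighbours are typical, and that $v$ satisfies the claim in Step 2. When $v$ is reached it has at most $\ell^7+\ell^3$ edges, all to vertices of larger weight. Its residual thus lies in $[-\ell^9,0]$, and its candidates have total length at least $\ell^9$.

Each candidate has length $s\in(2^i\varepsilon_v,2^{i+1}\varepsilon_v]$ for some $0\le i\le i_v+1$. The candidates from the windows $W_0(v),\dots,W_{i-1}(v)$ are shorter, and have total length at least $2(2^i-1)\varepsilon_v\ge s-2\varepsilon_v$. Consequently, whether a candidate is added or skipped, the absolute residual remains at most $2\varepsilon_v$ plus the total length of the candidates not yet considered. It ends at most $2\varepsilon_v$, also when a candidate is added because $v$ is isolated. No later operation affects $v$, so $|r_T(v)|\le2\varepsilon_v$.

The estimate on $M$ now follows from
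$$\mathbb E\sum_{v\in M}\varepsilon_v^2\le\frac{n\ell^4}{d^2}\int_{-a}^a\frac{\mathrm dx}{\rho(x)}=O\left(\frac{n\ell^4}{d^2\rho(a)}\right)=O(\Lambda/\ell).$$
The estimate on $S$ follows from Step 1, since Step 3 affects only a rare subset of $S$.

For the estimate on $C$, observe that $\sum_{f_v>1}r_T(v)$ is the total length of the edges with exactly one endpoint of weight above $1$. The corresponding statement holds, with the sign reversed, below $-1$. No edge of $T$ lies inside $C$, so
$$\sum_{v\in C}|r_T(v)|\le\sum_{v\notin C}|r_T(v)|\le\sqrt{d|S|P_S(T)}+\Big(n\sum_{v\in M}r_T(v)^2\Big)^{1/2}=O_p(nd^{-1/2}\ell^3).$$
Since $|r_T(v)|\le2\ell^{14}$ outside a rare set, the result follows. ∎

### 4.2 The band and its correction

Fix a simple profile $w$; implied constants may depend on it. Put $b=d^{-1/4}$, define $A>0$ by $\rho(A)=d^{-1/4}$, and let $A'=A-h\sup w$. The set $U=\{v:|f_v|\le A\}$ satisfies $C\subseteq U\subseteq V\setminus S$. On any interval of length $O(b)$ meeting $[-A,A]$, the density $\rho$ varies by a factor $1+o(1)$.

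For $s,t\in[-A,A]$ define
$$K(s,t)=(s-t)\,\mathbf 1\{|s-t|\le hw((s+t)/2)\},\qquad k(s,t)=\mathbf 1\{b\le|s-t|\le2b\},$$
and let both functions vanish elsewhere. Let $B$ consist of the edges $uv$ with $K(f_u,f_v)\ne0$. Adjacent vertices $u,v$ with $k(f_u,f_v)=1$ are *partners*. Since $h=o(b)$, no edge of $B$ joins partners. Put
$$p(x)=\Pr(K(x,Z)\ne0),\qquad \bar K(x)=\mathbb EK(x,Z),\qquad m(x)=\mathbb Ek(x,Z).$$
Uniformly on $[-A,A]$ we have $p=\Theta(h\rho)$, $\bar K=O(h^2\rho)$ and $m=\Theta(b\rho)$.

For $|x|\le A'$, the band around $x$ is an interval $[x-s_-,x+s_+]$, where $s_\pm=hw(x)\pm\frac12h^2w(x)w'(x)+O(h^3)$. Expanding $\rho$ about $x$ gives, uniformly in this range,
$$p=(2+o(1))h\rho w,\qquad \bar K=-h^3\frac{(\rho^2w^3)'}{3\rho}+o(h^3\rho). \tag{2}$$

The fluctuation of the residual at $v\in U$ is
$$\xi_v=r_B(v)-d\bar K(f_v)=\sum_{z\in N_G(v)}\big(K(f_v,f_z)-\bar K(f_v)\big).$$
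We will make each vertex share its fluctuation among its partners, so that $v$ receives
$$\zeta_v=\sum_{u\text{ partner of }v}\frac{\xi_u}{dm(f_u)}.$$
The next lemma shows that these shares largely cancel, however the neighbourhoods in $G$ overlap.

**Lemma 4.3.** *Uniformly in $v$ and in $|x|\le A$, we have $\mathbb E(\zeta_v^2\mid f_v=x)=O(d^{-1/2})$.*

*Proof.* Condition on $f_v=x$. Let $g(s)=k(s,x)/(dm(s))$, taken to be zero where $k(s,x)=0$, and let $L(s,t)=g(s)(K(s,t)-\bar K(s))$. Then
$$\zeta_v=\sum_{u\in N_G(v)}\ \sum_{z\in N_G(u)}L(f_u,f_z).$$
Since $g(s)K(s,x)=0$, the terms with $z=v$ sum to $-\sum_ug(f_u)\bar K(f_u)$. This has second moment $O(h^4)$.

For the other terms write $L(s,t)=L_1(t)+L_2(s,t)$, where $L_1(t)=\mathbb EL(Z,t)$. Then $L_1$ has mean zero, and $L_2$ has mean zero in each argument separately. The variables $L_2(f_u,f_z)$ belonging to different edges are therefore orthogonal, and each edge occurs at most twice. Their sum has second moment at most
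$$2d^2\,\mathbb EL^2=O\big(d^2\cdot(d\rho(x)b)^{-2}\cdot\rho(x)b\cdot\rho(x)h^3\big)=O(h^3/b).$$

What remains is $\sum_{z\ne v}c_zL_1(f_z)$, where $c_z$ is the number of common neighbours of $v$ and $z$. We have $\sum c_z^2\le d^3$. Put $\chi=g\rho$ and $\Psi(t)=\int\chi(s)K(s,t)\,\mathrm ds$. Then $L_1=\Psi-\mathbb E\Psi(Z)$, so this last sum has second moment at most $d^3\int\Psi^2$.

The support of $\chi$ consists of at most two intervals, each of length at most $b$. On these, $m$ has order $\rho(x)b$ and Lipschitz constant $O(\rho(x))$. Hence both the supremum and the total variation of $\chi$ are $O(\nu)$, where $\nu=1/(db)$. In particular, $\sup|\Psi|=O(\nu h^2)$. Now write
$$\Psi(t)=\int(\chi(s)-\chi(t))K(s,t)\,\mathrm ds+\chi(t)\int K(s,t)\,\mathrm ds.$$
The first term has $L^1$-norm $O(\nu h^3)$, because $\int|\chi(t+y)-\chi(t)|\,\mathrm dt=O(\nu|y|)$. So does the second, because $\int K(s,t)\,\mathrm ds$ is $O(h^3)$ for $|t|\le A'$ and $O(h^2)$ for $A'<|t|\le A$. Thus
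$$d^3\int\Psi^2=O(d^3\nu^2h^5)=O(dh^5/b^2)=O(d^{-1/2}).$$
The two earlier contributions are smaller. ∎

We can now complete the construction.

*Proof of Proposition 4.1.* Write $\rho_v=\rho(f_v)$, and let $\pi_v$ be the number of partners of $v$. Apply Bernstein's inequality conditionally on $f_v$, noting that $d\rho_vh\ge d^{0.35-o(1)}$ on $U$. Outside a rare set, each $v\in U$ satisfies
$$d_B(v)\ge(1-1/\ell)\,dp(f_v),\qquad |\xi_v|\le\ell(d\rho_vh^3)^{1/2}, \tag{3}$$
$$|\pi_v-dm(f_v)|\le\ell(d\rho_vb)^{1/2},\qquad \Big|\sum_{u\text{ partner of }v}(f_v-f_u)\Big|\le\ell d^{1/4}. \tag{4}$$
For the last bound, the conditional mean is $O(db^3)$ when $|f_v|\le A-2b$, and $O(d\rho(A)b^2)$ otherwise. Both are $O(d^{1/4})$, as is the conditional variance.

Put $\sigma_v=\xi_v/(dm(f_v))$ if $v$ satisfies the bound on $\xi_v$ in (3), and $\sigma_v=0$ otherwise. Then $|\sigma_v|/b=O(\ell d^{-0.475})$. For partners $u,v$, the number
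$$\lambda_{uv}=d^{-0.47}+\frac{\sigma_u-\sigma_v}{f_v-f_u}$$
is symmetric in $u$ and $v$, and lies in $[0,1]$ for large $d$. If $v$ and its partners satisfy (3) and (4), then
$$\sum_{u\text{ partner of }v}\lambda_{uv}(f_v-f_u)=O(\ell d^{-0.22})+\zeta_v-\pi_v\sigma_v=\zeta_v-\xi_v+O(\ell d^{-0.22}).$$
Here we used $|\xi_v-\pi_v\sigma_v|=O(\ell^2h^{3/2}b^{-1/2})$.

An edge between partners contributes at most $2b$ in absolute value to each of two residuals. Beck–Fiala rounding therefore gives a set $R$ of such edges for which every $r_R(v)$ is within $4b$ of $\sum_u\lambda_{uv}(f_v-f_u)$.

Take $T$ from Lemma 4.2. Let $H$ be $B\cup R\cup T$, with an arbitrary edge added at each vertex that is still isolated. This last operation affects only a rare set. Outside a rare set, the edges at $v$ common to $T$ and $B\cup R$ have total length at most $2b\ell^{13}$. Hence, for $v\in U$ outside a rare set,
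$$r_H(v)=d\bar K(f_v)+\zeta_v+r_T(v)+O(d^{-0.21}). \tag{5}$$

We estimate the four terms in the norm $\|z\|^2=\sum_{v\in U}z_v^2/(dp(f_v))$. If $\mathbb E(z_v^2\mid f_v=x)\le\phi(x)$, then
$$\mathbb E\|z\|^2=O\left(\frac n{dh}\int_{-A}^A\phi\right)=\Lambda\,d^{0.4+o(1)}\int_{-A}^A\phi. \tag{6}$$
By (6) and Lemma 4.3, the second and fourth terms in (5) have squared norm $o_p(\Lambda)$. The same holds for the third by Lemma 4.2, since $dp(f_v)\ge1$ on $U$ and $dp(f_v)=\Theta(dh)$ on $C$.

For the first term, consider the range $A'<|x|\le A$. Its contribution to the integral in (6) is $O(d^2h^5\rho(A)^2)=O(d^{-1/2})$, which is negligible. For $|x|\le A'$, equation (2) gives
$$\frac{(d\bar K(x))^2}{dp(x)}=dh^5(\psi(x)+o(1)),\qquad \psi=\frac{((\rho^2w^3)')^2}{18\rho^3w}.$$
The function $\psi$ is bounded and $\int\psi\rho=\mathcal P(w)$. The law of large numbers, the triangle inequality and (3) now give $P_U(H)\le(\mathcal P(w)+o_p(1))\Lambda$.

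At vertices outside $U$, the graphs $H$ and $T$ agree except on a rare set. Lemma 4.2 gives $P_{V\setminus U}(H)\le P_S(H_0)+o_p(\Lambda)$, proving the penalty bound.

Finally, (2) and (3) show that $\ln(d_H(v)/(dh))\ge\ln(2\rho_vw(f_v))-o(1)$ for all but $O_p(nd^{-1/4})$ vertices. Each remaining term of $nD(H)$ is at least $-\ell$. The function $\ln(2\rho w)$ is bounded above and integrable against $\rho$, so the law of large numbers gives the bound on $D(H)$. ∎

## 5 A matching upper bound

In this section we show that the construction is asymptotically best possible, and that only one shape attains its score. Define the *normalised score* $\operatorname{ns}(H)=D(H)-\ln(P(H)/\Lambda)$, so that
$$\tfrac1n\operatorname{score}(H)=\operatorname{ns}(H)-\ln n-4\ln h. \tag{7}$$
We record the edges of $H$ in the following measure on the half-plane $\{(x,s):s\ge0\}$:
$$\Gamma_H=\frac1{ndh}\sum_{e\in E(H)}\delta_{(\operatorname{mid}(e),\,|e|/h)}.$$
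Let $\gamma$ be the measure $\rho(x)^2\,\mathrm dx\,\mathrm ds$.

**Lemma 5.1.** *For every fixed Borel set $\mathcal R$ with $\gamma(\mathcal R)<\infty$, we have $\Gamma_G(\mathcal R)\to\gamma(\mathcal R)$ in probability.*

*Proof.* The measure $\mathbb E\Gamma_G$ has density $\rho(x)^2e^{-h^2s^2/4}$. This is at most the density of $\gamma$ and converges to it. By Markov's inequality it suffices to treat bounded $\mathcal R$.

Given the weight of one endpoint, an edge then falls in $\mathcal R$ with probability $O(h)$. Disjoint edges are independent. The number of edges in $\mathcal R$ thus has variance $O(ndh+nd^2h^2)=o((ndh)^2)$. ∎

The rest of the argument is deterministic. Put $\mathcal R_j=\{(x,s):s\le j(1+|x|)\}$.

**Proposition 5.2.** *Consider a sequence of $d$-regular graphs with fixed distinct weights, where $d\to\infty$. Suppose that:*

- *(D1) the empirical distribution of the weights converges weakly to the standard normal distribution;*
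- *(D2) $\Gamma_G(\mathcal R)\to\gamma(\mathcal R)$ for every bounded rational rectangle $\mathcal R$ and for $\mathcal R=\mathcal R_j$, $j=1,2,\dots$;*
- *(D3) $Q/\Lambda\to q\in(0,\infty)$.*

*Then every sequence of valid subgraphs satisfies $\limsup\operatorname{ns}(H)\le\Phi(q)$. If $\operatorname{ns}(H)\to\Phi(q)$, then $P(H)/\Lambda\to5q/4$ and $P_S(H)/\Lambda\to q$, and $\Gamma_H$ converges weakly to the restriction of $\gamma$ to $\{s\le w_q(x)\}$.*

*Proof.* Assume that $\liminf\operatorname{ns}(H)\ge\Phi(q)$. It suffices to find a subsequence on which $\operatorname{ns}(H)\to\Phi(q)$ and the three stated limits hold. Put
$$\tau=\frac{P(H)}\Lambda,\qquad \mu=\frac1{ndh}\sum_vd_H(v)\delta_{f_v},\qquad J(t)=\frac1{ndh^3}\sum_{f_v>t}r_H(v).$$
Thus $ndh^3J(t)$ is the total length of the edges $uv$ of $H$ with $f_u\le t<f_v$. In particular $J\ge0$ and $J(\pm\infty)=0$. For any interval $I=(t,t']$, possibly unbounded, Cauchy–Schwarz gives
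$$(J(t)-J(t'))^2\le\mu(I)\,\frac{P_{f^{-1}(I)}(H)}\Lambda. \tag{8}$$

*Step 1: tightness.* Fix $j$ and take $d$ so large that $hj\le1$. Consider an edge outside $\mathcal R_j$ with midpoint $x$. It contributes at least $j(1+|x|)/(ndh^2)$ to $J$ throughout the interval of length $hj(1+|x|)$ centred at $x$. On this interval $1+|t|\le2(1+|x|)$. The edge therefore contributes at least $j^2/(4ndh)$ to
$$\int\frac{J(t)}{(1+|t|)^2}\,\mathrm dt\le2\sup J.$$
Together with (8), this yields
$$\Gamma_H(\mathcal R_j^c)\le8j^{-2}\sqrt{\tau\mu(\mathbb R)}. \tag{9}$$

The total mass of $\mu$ is twice that of $\Gamma_H$. Hence (9) and the arithmetic–geometric mean inequality give
$$\mu(\mathbb R)\le4\Gamma_G(\mathcal R_j)+256\tau j^{-4}.$$
By Jensen's inequality, $\operatorname{ns}(H)\le\ln(\mu(\mathbb R)/\tau)$. Choosing $j$ with $256j^{-4}<e^{\Phi(q)}$ shows that $\tau$ is bounded. It follows that $\mu(\mathbb R)$ and $\sup J$ are bounded. Also $\mu(\mathbb R)$ is bounded away from zero, since $\tau\ge Q/\Lambda$.

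By (9), $\limsup\Gamma_H(\mathcal R_j^c)=O(j^{-2})$. By (D2), the restrictions of $\Gamma_G$ to any fixed $\mathcal R_j$ form a tight sequence. Since $\Gamma_H\le\Gamma_G$, the measures $\Gamma_H$ are tight.

*Step 2: the limiting profile.* Pass to a subsequence on which $\tau\to\tau_\infty$, $P_S(H)/\Lambda\to q'\ge q$, and $\Gamma_H$ converges weakly. By (D2) its limit is $\theta\gamma$ for a measurable function $0\le\theta\le1$. Put $\bar\theta(x)=\int_0^\infty\theta(x,s)\,\mathrm ds$. The endpoints of an edge recorded at $(x,s)$ have weights $x\pm hs/2$. Tightness therefore shows that $\mu$ converges weakly to $2\rho^2\bar\theta\,\mathrm dx$.

This limit has no atoms. By (8) and a diagonal argument over the rationals, we may assume that $J$ converges pointwise to a continuous function $J_\infty$ that vanishes at $\pm\infty$.

For a continuous, compactly supported $\phi\ge0$ we have
$$\int\phi J=\int s^2\bar\phi(x,s)\,\mathrm d\Gamma_H,$$
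where $\bar\phi(x,s)$ is the average of $\phi$ over $[x-hs/2,x+hs/2]$. Restrict the right side to bounded $s$, pass to the limit, and then remove the restriction. This gives, for almost every $x$,
$$J_\infty(x)\ge\rho(x)^2\int_0^\infty s^2\theta(x,s)\,\mathrm ds\ge\tfrac13\rho(x)^2\bar\theta(x)^3. \tag{10}$$
The second inequality holds because $s^2$ is increasing and $0\le\theta\le1$. It is an equality only if $\theta(x,\cdot)$ is almost everywhere the indicator of $[0,\bar\theta(x)]$.

Define the continuous function $w\ge0$ by $J_\infty=\rho^2w^3/3$. Then $\bar\theta\le w$ almost everywhere.

*Step 3: the penalty.* Let $\Omega=\{J_\infty>0\}$. Take finitely many disjoint bounded intervals $I_i=(t_i,t_i']$ in $\Omega$. For large $d$ they contain no weight of an extreme vertex. Passing to the limit in (8) and using $\bar\theta\le w$ gives
$$\sum_i\frac{(J_\infty(t_i)-J_\infty(t_i'))^2}{\int_{I_i}2\rho^2w}\le\tau_\infty-q'.$$
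Apply Riesz's criterion after the change of variable $\mathrm dz=2\rho^2w\,\mathrm dx$. It shows that $J_\infty$ is locally absolutely continuous on $\Omega$, and that
$$\int_\Omega\frac{J_\infty'^2}{2\rho^2w}\le\tau_\infty-q'.$$

For $y=(3J_\infty)^{5/6}=\rho^{5/3}w^{5/2}$, the integrand equals $\frac2{25}\rho^{-4/3}y'^2$. The functions $(y-\delta)_+$ therefore lie in $\mathcal H$ and have squared norm at most $\tau_\infty-q'$. Letting $\delta\to0$ and using weak compactness gives the same for $y$. Thus $w$ is a profile, and
$$\tau_\infty\ge q'+\mathcal P(w)\ge q+\mathcal P(w).$$

*Step 4: the degrees.* The quantity $\ln\mu(\mathbb R)-D(H)$ is the relative entropy of the empirical distribution of the weights with respect to $\mu/\mu(\mathbb R)$. By (D1) and lower semicontinuity, $\limsup D(H)\le\int\rho\ln(2\rho\bar\theta)$. Consequently
$$\Phi(q)\le\limsup\operatorname{ns}(H)\le\int\rho\ln(2\rho\bar\theta)-\ln\tau_\infty\le\mathcal F_q(w)\le\Phi(q).$$

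Equality holds throughout. Lemma 3.2 gives $w=w_q$. We also obtain $\bar\theta=w$ almost everywhere, $q'=q$, and $\tau_\infty=q+\mathcal P(w_q)=5q/4$. Both inequalities in (10) are now equalities, so $\theta$ is almost everywhere the indicator of $\{s\le w_q(x)\}$. ∎

It remains to combine the two bounds.

*Proof of Theorem 3.1.* The order of $P_{\min}$ is given by Lemma 3.3. Apply Proposition 4.1 with a subgraph $H_0$ attaining $Q$. Taking $w$ to be an arbitrarily small positive constant gives
$$P_{\min}=Q+o_p(\Lambda). \tag{11}$$
For each $w\in\mathcal W$, the same proposition gives
$$\max_H\operatorname{ns}(H)\ge\mathcal F_{Q/\Lambda}(w)-o_p(1). \tag{12}$$

Consider the following countable family of limits in probability:

- (11), and (12) for each $w\in\mathcal W$;
- (D1), expressed in a metric for weak convergence, and (D2);
- the near-optimality of $H$ assumed in the theorem;
- $\Gamma_G(\mathcal B_t)\to tc_*$ for each rational $t>0$, where $\mathcal B_t=\{s\le tw_*(x)\}$.

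The statements about $\Gamma_G$ hold by Lemma 5.1.

Suppose that a conclusion of the theorem fails. Then for some $\delta>0$, along a subsequence, its normalised error exceeds $\delta$ with probability greater than $\delta$. By Lemma 3.3, $Q/\Lambda$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1-\delta/2$. If $j(d)\to\infty$ slowly enough, the first $j(d)$ limits in our family all hold to accuracy $1/j(d)$ with probability $1-o(1)$.

We can therefore choose, for each large $d$ in the subsequence, an outcome with all these properties. Pass to a further subsequence on which $Q/\Lambda\to q\in(0,\infty)$. We show that every conclusion holds along this deterministic sequence, which is a contradiction.

By (12), Lemma 3.2 and Proposition 5.2, the maximum normalised score tends to $\Phi(q)$, and so does $\operatorname{ns}(H)$. By (11), $h_*/h\to t_0:=(q/4)^{1/5}$. The formula for the score follows from (7). Conclusions 1 and 2 follow from Proposition 5.2, as the limit of $\Gamma_H$ has mass $t_0c_*$.

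Comparing with rational $t$ on either side of $t_0$ shows that $B(h_*w_*)$ also has $(t_0c_*+o(1))ndh$ edges. For $0<t<t_0$ and large $d$, the number of edges of $H$ outside $B(h_*w_*)$ is at most $ndh\,\Gamma_H(\mathcal B_t^c)$. Since $w_*$ is continuous, $\mathcal B_t$ has $\gamma$-null boundary, and so $\Gamma_H(\mathcal B_t^c)\to(t_0-t)c_*$. Letting $t\uparrow t_0$ proves conclusion 3. ∎

## 6 Consequences

In this section we interpret the theorem statistically and algorithmically. Geary's ratio [8] of a graph is the mean squared length of its edges divided by twice the sample variance of the weights. Values near one indicate no spatial correlation, and values near zero indicate very strong positive correlation.

**Corollary 6.1.** *In the setting of Theorem 3.1, an optimal subgraph $H$ has Geary's ratio $O_p(d^{-4/5}\ln d)$, and*
$$\frac{\operatorname{score}(H)-\operatorname{score}(G)}n=\frac85\ln d+\frac45\ln\ln d+O_p(1).$$

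*Proof.* The squares of the neighbourhood averages in $G$ have expected sum $n/d$. Hence $P(G)=(1+o_p(1))nd$, and $\operatorname{score}(G)/n=-\ln n+o_p(1)$. The second claim follows from Theorem 3.1.

For the first claim,
$$\sum_{e\in E(H)}|e|^2=\sum_vf_vr_H(v)\le\Big(P(H)\sum_vd_H(v)f_v^2\Big)^{1/2}.$$
Vertices with $|f_v|>\ell$ contribute $o_p(n)$ to the last sum, and the others contribute $O_p(\ell^2ndh)$. The left side is thus $O_p(\ell ndh^3)$. Divide by $|E(H)|=\Theta_p(ndh)$, and note that the sample variance tends to one in probability. ∎

The intrinsic autoregressive model on a connected graph has density proportional to $\exp(-c\sum_{uv\in E}(f_u-f_v)^2)$ on the hyperplane $\sum_vf_v=0$, where $c>0$. The score is derived from this model [10]. The next result shows that the maximiser can miss the true graph even when the model is correct.

**Corollary 6.2.** *Let $f$ be one sample from the intrinsic autoregressive model on $K_n$. As $n\to\infty$, an optimal subgraph $H$ of $K_n$ retains a proportion $\Theta_p(n^{-2/5}(\ln n)^{-1/5})$ of the edges. There is no deterministic sequence $e_n$ with $|E(H)|/e_n\to1$ in probability.*

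*Proof.* On $K_n$, the model is obtained by centring and scaling independent standard normal variables. These operations change all scores by the same amount, so Theorem 3.1 applies to the underlying independent variables and gives the first claim.

If $e_n$ existed, conclusion 2 would make $P_{\min}\ln n$ asymptotic in probability to a deterministic sequence. This sequence would be bounded, by Lemma 3.3. But $P_{\min}$ is at least the squared gap between the two largest weights. The limit law for this gap gives $\liminf\Pr(P_{\min}\ln n>t)>0$ for every $t$, a contradiction. ∎

For the last consequence, we count real arithmetic and evaluations of elementary functions and of the normal distribution function at unit cost.

**Corollary 6.3.** *In the setting of Theorem 3.1, a randomised polynomial-time algorithm finds a valid subgraph whose score is within $O_p(n)$ of the maximum. It thus obtains a proportion $1-O_p(1/\ln d)$ of the largest possible improvement over $\operatorname{score}(G)$.*

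*Proof.* Let $H_0$ consist of the shortest edge at each vertex, and take $w=1$. Every step of the construction in Section 4 then takes polynomial time. By Lemma 3.3 and Proposition 4.1, its output has $\operatorname{ns}(H)\ge-O_p(1)$. The maximum normalised score is $O_p(1)$ by Theorem 3.1, and Corollary 6.1 gives the last statement. ∎

## 7 Discussion and Conclusions

For independent normal data on regular graphs of growing degree, Correlation Subgraph Optimisation keeps essentially those edges whose endpoints happen to have similar values. A few extreme observations determine how similar they must be. In this regime, a large gain in score, many deleted edges and strong apparent correlation all occur without any spatial structure. Averaging independent replicates of such data does not remove the effect, since the averages are again independent normal variables and the maximiser is unaffected by scale.

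Our results are asymptotic, and the proofs require very large $d$. They do not assess the method on data with real step changes, or on the planar graphs used in [10]. The corresponding question for a fixed planar lattice remains open.

It would also be interesting to determine the limiting behaviour of $P_{\min}/\Lambda$ for particular graph families, and to decide whether the error in Corollary 6.3 can be reduced to $o_p(n)$. Finally, our derivation of the exponent $3/5$ uses the gaps in the tails of the normal distribution. For uniform noise the extreme values are much closer together, and we expect a different answer.
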